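# Feige's Threshold at Fixed Model Order: The Approximability of Set Membership Identification With the Fewest Submodels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers the problem of explaining $T$ input/output samples, subject to an $\ell_\infty$ noise bound, by a switched affine model with the minimum number $s^*$ of submodels. We determine how well this can be done in polynomial time when the number $n$ of coefficients per submodel is a fixed, sufficiently large constant. Assuming that NP has no randomized quasi-polynomial algorithms, the best achievable approximation ratio is $(1-\Theta(1/n))\ln T$. In terms of the optimum, the best ratio is $\Theta(n\ln s^*)$ as $s^*\to\infty$. The upper bounds follow from classical covering algorithms. The contribution is the matching lower bounds, which hold in the worst case over single trajectories, for every fixed noise bound, including zero. Hence the strategy of repeatedly extracting a maximum feasible subsystem has the optimal worst-case guarantee up to a factor $1+O(1/n)$. In geometric terms, the $\ln T$ threshold for general set cover is approached by the problem of piercing hyperplanes in a space of fixed dimension.**

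***Index Terms*—Geometric set cover, hardness of approximation, hybrid systems, set membership identification.**

## I. Introduction and Motivation

A data record can be explained by many switched affine models, so identification methods look for a simple one [1], [2]. Ozay, Sznaier, Lagoa and Camps [3] studied two notions of simplicity. They proved that, under $\ell_\infty$ bounded noise, a greedy algorithm minimizes the number of *switches* exactly. For the number of *submodels*, they followed [2], [4] and extracted one submodel at a time, each fitting as many of the remaining samples as possible (the MAX FS problem). They noted that this can overestimate the number of submodels, and left this suboptimality for future research.

If the model order is part of the input, the problem inherits the hardness of partitioning a linear system into feasible subsystems (MIN PFS [4]). In identification, however, the order is usually fixed and it is the record that grows. At fixed order MAX FS can be solved exactly in polynomial time, and so can switching regression with a fixed number of modes [5]. Greedy extraction then uses at most $1+\ln T$ times the optimal number of submodels [6]. This guarantee holds for arbitrary set systems, where it is asymptotically optimal [7]–[9]. It is natural to ask whether the low dimensional geometry of the problem allows a substantially better one.

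With two coefficients and no noise, the problem is that of covering points by lines. It is NP-hard [10] and APX-hard [11], and the greedy algorithm can lose a logarithmic factor on it [12]. The closest earlier result is the recent proof that it is NP-hard to approximate within any constant factor [13]. Hardness results for hitting halfspaces in $\mathbb R^6$ from a supplied list of candidates appear in [14], and optimal lower bounds on epsilon-nets for lines in [15]. We are not aware of an $\Omega(\ln T)$ hardness result at any fixed order.

The main result of this paper gives such a bound, together with its leading constant. For each sufficiently large fixed $n$, no polynomial time algorithm has ratio $(1-C/n)\ln T$, or ratio $cn\ln s^*$, unless NP has randomized quasi-polynomial algorithms. Both bounds are attained up to the values of the absolute constants $C$ and $c$. The lower bound applies in particular to every polynomial time method based on convex relaxations.

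The proof must deal with two features of the geometric setting. Every parameter vector is available as a submodel, not only those that a reduction intends to offer. Moreover, our geometric encoding of a set system has size exponential in the number of sets containing an element, which is too large for the instances of [7], [8]. We therefore combine a constant number of small instances, which jointly hide a partition of one large geometric object.

Several ingredients are borrowed. The small instances adapt the partition systems of Lund and Yannakakis [7] and Feige [8]. Random sparsification of a grid configuration is used in [16], and the comparison of subsets of a sparse random set with dense models is the transference principle of, e.g., [17]. We prove the version we need by the conditioning technique of [18], [19].

Sections II and III state the problem. Section IV records the upper bound and Section V proves the lower bound. One technical lemma is proved in the Appendix.

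## II. Preliminaries

*Notation and Definitions*

| Symbol | Meaning |
|---|---|
| $[N]$, $\mathbb Z_m$ | $\{1,\dots,N\}$, integers modulo $m$ |
| $\mathbf 1\{\cdot\}$ | indicator of an event |
| flat | nonempty affine subspace |
| $\mathbb E_{\mathbf z}$ | average over a uniform point of a finite box |
| BPQP | problems decidable with bounded error in randomized time $2^{(\log N)^{O(1)}}$ on inputs of length $N$ |

A set of points *pierces* a flat if one of its points lies in the flat.

We consider SISO switched autoregressive exogenous models

$$y(t)=\sum_{i=1}^{n_a}a_i(\sigma_t)y(t-i)+\sum_{i=1}^{n_c}c_i(\sigma_t)u(t-i)+f(\sigma_t)+\eta(t), \tag{1}$$

where $\sigma_t\in[s]$ is an unknown, unconstrained mode sequence. Each submodel has $n\doteq n_a+n_c+1$ coefficients. A submodel *explains* sample $t$ if it satisfies (1) at time $t$ with $|\eta(t)|\le\epsilon$.

## III. Problem Statement

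Fix $n_a$, $n_c$ and a rational $\epsilon\ge0$.

*Problem 1:* **[Minimum Number of Submodels]** Given a rational input/output record with $T$ samples and its initial conditions, find a smallest set of submodels such that every sample is explained by one of them.

This is Problem 3 of [3] with $\ell_\infty$ noise. Its optimum is denoted by $s^*$. An algorithm has *ratio* $\alpha$ if on every record it returns a solution with at most $\alpha s^*$ submodels. A randomized algorithm must do so with probability at least $2/3$.

## IV. An Upper Bound From Covering Algorithms

The following is a direct combination of known results.

*Theorem 1:* There is an absolute constant $C_0$ such that, for every fixed $n$, Problem 1 has a polynomial time algorithm with ratio

$$\min\Big\{\ln\frac{T}{s^*}+2,\ C_0n\ln(2ns^*)\Big\}\le\Big(1-\frac1{C_0n+1}\Big)\ln T+2+\ln(2n).$$

*Proof:* Each sample defines a slab in $\mathbb R^n$. A minimal face of a nonempty intersection of slabs is determined by at most $n$ bounding hyperplanes. Hence one can list $O(T^n)$ candidate submodels that include an optimal solution.

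Greedy extraction explains at least a fraction $1/s^*$ of the remaining samples at each step. After $\lceil s^*\ln(T/s^*)\rceil$ steps at most $s^*$ samples remain, which gives the first ratio. Slabs have VC dimension $O(n)$, so the hitting set algorithm of [20] gives the second. Return the better solution. The inequality follows by averaging the two ratios with weights $C_0n/(C_0n+1)$ and $1/(C_0n+1)$. ■

## V. A Matching Lower Bound

*Theorem 2:* There are absolute constants $n_0,C,c>0$ with the following property. Fix $n_a,n_c\ge0$ with $n\ge n_0$, and a rational $\epsilon\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no polynomial time algorithm for Problem 1, deterministic or randomized, has either of the ratios

$$\Big(1-\frac Cn\Big)\ln T+O(1),\qquad c\,n\ln s^*+O(1).$$

From a 3SAT formula we will build a random flat in a space of fixed dimension. If the formula is satisfiable, $s_0$ points pierce all of its realizations. Otherwise, any $\Lambda s_0$ points miss it with probability at least $\exp(-(1+o(1))\Lambda)$. Sampling flats and writing them into a trajectory then proves the theorem.

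### A. Label Cover and Choice of Parameters

We use the PCP theorem [21], in the regular form of [8], together with parallel repetition [22]. These give absolute constants $R_0\in\mathbb N$ and $\gamma\in(0,1]$ with the following property.

Given a 3SAT formula $\Phi$ and $R=R_0^{l}$, one can construct in time $|\Phi|^{O(l)}$ a biregular bipartite graph with sides $U,V$ and a map $\pi_{uv}:[R]\to[R]$ for each edge. If $\Phi$ is satisfiable, there is a labeling $\psi$ with $\pi_{uv}(\psi(u))=\psi(v)$ on all edges. Otherwise, for every $j\ge1$ and all maps $\mathbf a,\mathbf a':U^j\to[R]^j$,

$$\Pr\big[\pi_{u_iv_i}(a_i(\mathbf u))=\pi_{u'_iv_i}(a'_i(\mathbf u'))\ \ \forall i\in[j]\big]\le R^{-\gamma j}. \tag{2}$$

Here the $v_i$ are independent and uniform, and $u_i,u_i'$ are independent uniform neighbors of $v_i$. Inequality (2) follows from the soundness of the $lj$-fold repeated game, since the player holding $\mathbf v$ can sample $\mathbf u'$ privately.

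Define the absolute constants

$$L=3\lceil120/\gamma\rceil,\qquad r=\lceil64L/\gamma\rceil,\qquad J=rL,\qquad \nu=643.$$

Let $d\ge1$ be a fixed integer, chosen later in terms of $n$. Take $l$ to be the least positive multiple of $r$ with $R\ge\ln^2|\Phi|$, and put

$$k=R^8,\qquad m=k^{1/r},\qquad \delta=k^{-8},\qquad \Lambda=k\ln k.$$

Then $m$ is an integer dividing $R$, and $m^L\le R^{\gamma/8}$. Asymptotic statements refer to $|\Phi|\to\infty$ with $d$ fixed. In particular, we may assume $\ln|U|\le R$.

### B. A Geometric Realization Lemma

In $\mathbb R^\nu$, with points $\mathbf z=(\mathbf x,x_0)$, a *hyperplane* always means a nonvertical one, $x_0=\boldsymbol\alpha^T\mathbf x+b$. We identify it with $(\boldsymbol\alpha,b)\in\mathbb R^\nu$ and call $\alpha_1$ its *color*.

The next lemma represents abstract objects, called keys, by sets of hyperplanes. It shows that hyperplanes representing different keys and passing through a common point behave as if they were drawn independently, given a shared random location.

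*Lemma 1:* Let $\mathcal K$ be a set of keys with $\ln|\mathcal K|\le R^2$, each having a color in $\{0,\dots,|\mathcal K|\}$. Let $1\le q_0\le k$ be an integer. There is a box $\Omega=[D]^{\nu-1}\times[M]$, partitioned into *atoms*, with

$$\ln|\Omega|=O\big(q_0\ln(k|\mathcal K|)+R\ln R\big), \tag{3}$$

where the implied constant is absolute. There is also a randomized construction, in time polynomial in $|\Omega|$, of disjoint sets $X_\kappa$ ($\kappa\in\mathcal K$) of $N$ hyperplanes each, and of distributions $\mu_{\kappa,\mathbf z}$ on $X_\kappa$ that depend on $\mathbf z\in\Omega$ only through its atom. They have the following properties.

1) The hyperplanes in $X_\kappa$ have the color of $\kappa$. The set $X=\bigcup_\kappa X_\kappa$ satisfies $|X|\le\delta^5M$. Moreover, $\mathbb E_{\mathbf z}\mu_{\kappa,\mathbf z}(h)\le(1+\delta)/N$ for all $\kappa,h$.

A *pattern* is a list of $q\le q_0$ disjoint nonempty sets $\mathcal P_1,\dots,\mathcal P_q\subseteq\mathcal K$ of equal size. Given a pattern, let $X_j=\bigcup_{\kappa\in\mathcal P_j}X_\kappa$, and let $\mu_{j,\mathbf z}$ be the average of $\mu_{\kappa,\mathbf z}$ over $\kappa\in\mathcal P_j$. Let $\rho$ be the uniform distribution on tuples $(\mathbf z,\ell_1,\dots,\ell_q)$ with $\mathbf z\in\Omega$ and $\mathbf z\in\ell_j\in X_j$ for all $j$. The $\ell_j$ are the *designated* hyperplanes of the tuple.

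2) With probability $1-o(1)$, for every pattern such tuples exist, and every hyperplane $h$ satisfies

$$\rho(\ell_j=h)\le\frac2{|X_j|}\quad(j\in[q]),\qquad \rho(\mathbf z\in h,\ h\text{ not designated})\le\frac2M. \tag{4}$$

3) Each fixed pattern is *faithful* with probability at least $1-\delta^2$, in the following sense. Take any sets $A_j\subseteq X_j$ and write $f_j(\mathbf z)=\mu_{j,\mathbf z}(A_j)$. Take any $\phi:\Omega\to[0,1]$ that is constant on atoms and vanishes wherever some $f_j<\delta$. Take any set $\mathcal H$ of at most $|X|/\delta$ hyperplanes. Then

$$\mathbb E_\rho\left[\frac{\phi(\mathbf z)}{\prod_jf_j(\mathbf z)}\,\mathbf 1\big\{\ell_j\in A_j\ \forall j,\ \ \mathbf z\notin h\ \ \forall h\in\mathcal H\setminus\{\ell_1,\dots,\ell_q\}\big\}\right]\ge\mathbb E_{\mathbf z}\phi-\delta, \tag{5}$$

where the quotient is zero when $\phi=0$.

The proof is given in the Appendix.

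### C. Construction of the Random Flat

We first define $J+1$ independent *tests*. Test $j$ selects a random subset $E_j$ of a key set $\mathcal K_j$.

*Test 0.* The keys are $(e,u,a)\in\mathbb Z_m\times U\times[R]$, all of color zero. Draw a uniform $v_0\in V$, independent neighbors $u_e$ of $v_0$ for $e\in\mathbb Z_m$, and a uniform function $\theta_0:[R]\to\mathbb Z_m$. Set

$$E_0=\{(e,u_e,a):\ \theta_0(\pi_{u_ev_0}(a))=e\}.$$

*Test $j\in[J]$.* The keys are $(e,c,u,a)\in\mathbb Z_m\times\{0,\dots,R-1\}\times U\times[R]$, with color $c$. Draw a uniform $v_j$, an independent neighbor $u_{j,c}$ for each color $c$, and a uniform function $\theta_j:[R]\to\mathbb Z_m$. Draw also a uniform map $\omega_j$ from colors to $\mathbb Z_m$ that takes each value exactly $R/m$ times. Set

$$E_j=\{(e,c,u_{j,c},a):\ \theta_j(\pi_{u_{j,c}v_j}(a))+e=\omega_j(c)\}.$$

In every test $|E_j|\le R^2$, and each key is selected with probability $1/(m|U|)$.

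Divide tests $1,\dots,J$ into $r$ *groups* of $L$ tests. The *class* of $\mathbf c\in\{0,\dots,R-1\}^J$ is the vector $\operatorname{cl}(\mathbf c)\in\mathbb Z_m^r$ whose $i$th entry is the sum of $\omega_j(c_j)$ over group $i$. The $k=m^r$ classes have equal size.

Next we apply Lemma 1 in two ways.

- For each test, apply it to $\mathcal K_j$ with $q_0=R^2$. Write $N_j,M_j$ for the resulting parameters. We regard $E_j$ as a pattern of singletons.
- Apply it to the *outer* key set $\{0,\dots,R-1\}^J$, where $\mathbf c$ has color $\sum_jR^{j-1}c_j$, with $q_0=\lceil k/d\rceil$. From now on $X$ denotes the union of the outer sets $X_{\mathbf c}$. Split $\mathbb Z_m^r$ into $d$ fixed nonempty sets $\Xi_1,\dots,\Xi_d$ of size at most $q_0$. The classes indexed by $\Xi_i$ form the $i$th *outer pattern*.

By Lemma 1 and Markov's inequality, the following holds with probability $1-o(1)$. Property 2) holds in all these constructions, and each of the $J+1+d$ random patterns is unfaithful with probability at most $\delta$ over the tests. We fix such constructions.

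Let $G=2^R$. For $g\in[G]$, called a *copy*, let $\mathbf v(g)=(1,g,\dots,g^{2d-1})$. Any $2d$ of these vectors are linearly independent.

The random flat is generated as follows. Run the tests. Then draw independently:

- a tuple from the distribution $\rho$ of each pattern $E_j$, with point $\mathbf z_j$;
- a tuple from the distribution $\rho$ of each outer pattern, with point $\hat{\mathbf z}_i$;
- uniform copies $g_1,\dots,g_d$.

The flat $\mathcal F$ lies in a space of dimension

$$n'=(J+1)\nu+2d(\nu+1).$$

It consists of the points $(h_0,\dots,h_J,\mathbf w)$, with $h_j\in\mathbb R^\nu$, such that $\mathbf z_j\in h_j$ for $0\le j\le J$ and

$$\mathbf w=\sum_{i=1}^d(\zeta_i,\boldsymbol\alpha_i,b_i)\otimes\mathbf v(g_i) \tag{6}$$

for some $(\zeta_i,\boldsymbol\alpha_i,b_i)\in\mathbb R^{\nu+1}$ satisfying

$$\zeta_i\hat x_{i,0}=\boldsymbol\alpha_i^T\hat{\mathbf x}_i+b_i\ \ (i\in[d]),\qquad \sum_i\zeta_i=1,\qquad \sum_i\alpha_{i,1}=\sum_{j=1}^JR^{j-1}\operatorname{color}(h_j). \tag{7}$$

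All these conditions are affine, and they have a solution.

A vector $\mathbf w$ has at most one expansion of the form (6) that uses at most $d$ distinct copies, with nonzero terms. A point with no such expansion, or one whose expansion violates the last two equations in (7), lies in no flat and will be ignored.

A remaining point is *pure* if its expansion has one term. That term is $(1,h)\otimes\mathbf v(g)$ for a hyperplane $h$, and we write the point as $(h_0,\dots,h_J;g,h)$. Otherwise the point is *mixed*. A mixed point has a term with $\zeta\ne0$. We fix one such term and normalize it, obtaining a copy $g$ and a hyperplane $h$ *attached* to the point.

Finally, define

$$Z=\prod_{j=0}^J(m|U|N_j),\qquad s_0=\frac{G|X|Z}{k}.$$

By (3), $\ln Z=O(R^3)=o(k)$ and $\ln|X|=O((k/d)\ln k)$. Hence, for an absolute constant $C_1$ and large $|\Phi|$,

$$\ln s_0\le C_1\Lambda/d. \tag{8}$$

*Remark 1:* The tests can be viewed as switching outer hyperplanes on. With a satisfying assignment, $s_0$ points switch on one entire class, which is a fraction $1/k$ of the hyperplanes. Without one, $\Lambda s_0$ points switch on each hyperplane about $\ln k$ times on average, but cannot target a class. A fraction of about $1/k$ of every class then stays off. All $k$ designated outer hyperplanes are off with probability about $k^{-k}=\exp(-\Lambda)$.

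### D. The Satisfiable Case

*Lemma 2:* If $\Phi$ is satisfiable, then $s_0$ points pierce every realization of $\mathcal F$.

*Proof:* Take all pure points $(h_0,\dots,h_J;g,\ell)$ such that

$$h_0\in X_{(e_0,u_0,\psi(u_0))},\qquad h_j\in X_{(e_j,c_j,u_j,\psi(u_j))}\ \ (j\in[J]),\qquad \ell\in X_{\mathbf c},$$

where the $e_j$ sum to zero in each group and all other indices are arbitrary. There are $G|X|Z/m^r=s_0$ such points.

Given a realization, let $\xi\in\mathbb Z_m^r$ list the group sums of $\theta_j(\psi(v_j))$, and let $\xi\in\Xi_i$. Let $\ell\in X_{\mathbf c}$ be the designated hyperplane of class $\xi$. It passes through $\hat{\mathbf z}_i$.

For $j\in[J]$ put $e_j=\omega_j(c_j)-\theta_j(\psi(v_j))$. These values sum to zero in each group, and $(e_j,c_j,u_{j,c_j},\psi(u_{j,c_j}))\in E_j$. With $e=\theta_0(\psi(v_0))$, we also have $(e,u_e,\psi(u_e))\in E_0$. Let $h_0,\dots,h_J$ be the designated hyperplanes of these keys. Then $(h_0,\dots,h_J;g_i,\ell)$ is one of our points and lies in $\mathcal F$. ■

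### E. The Unsatisfiable Case

Assume that $\Phi$ is unsatisfiable, and fix a set $\mathcal S$ of points with

$$|\mathcal S|\le\Lambda s_0=G|X|Z\ln k. \tag{9}$$

We introduce two kinds of auxiliary randomness, used only in the analysis.

First, every key $\kappa\in\mathcal K_j$ receives a *representative* $h_j(\kappa)\in X_\kappa$. In the *real model*, the keys in $E_j$ receive their designated hyperplanes, and the other keys receive independent samples from $\mu_{\kappa,\mathbf z_j}$. In the *ideal model*, the $\mathbf z_j$ are uniform and independent of each other and of the tests, and all keys receive independent samples from $\mu_{\kappa,\mathbf z_j}$.

Second, a *group key* is a list of $L$ keys, one from each test of a group. Each group key is *marked* independently with probability $m^{-L}/\ln k$. A group key is *live* if either

- each of its keys belongs to the corresponding $E_j$, or
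- it is marked and each of its keys $(e,c,u,a)$ has $u=u_{j,c}$.

A group key is live with probability at most $(1+1/\ln k)(m|U|)^{-L}$. The marks will allow us to discard long lists of labels.

For $g\in[G]$ and $\ell\in X$, call $(\kappa_0,\dots,\kappa_J)$ *available* if

$$(h_0(\kappa_0),\dots,h_J(\kappa_J);g,\ell)\in\mathcal S.$$

If $\ell\in X_{\mathbf c}$, then (7) forces $\kappa_j$ to have color $c_j$ for $j\in[J]$. Put $F_{g,\ell}=0$ if some available list has $\kappa_0\in E_0$ and all its group keys live. Otherwise put $F_{g,\ell}=1$.

Independently of all this, draw a uniform copy $g$ and a uniform point $\hat{\mathbf z}$ of the outer box. Draw independent uniform outer keys $\mathbf c,\mathbf c'$, and then independent hyperplanes $\ell\sim\mu_{\mathbf c,\hat{\mathbf z}}$ and $\ell'\sim\mu_{\mathbf c',\hat{\mathbf z}}$. Write $F=F_{g,\ell}$ and $F'=F_{g,\ell'}$.

*Lemma 3:* In the ideal model, $\mathbb EF\ge k^{-1-o(1)}$.

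*Proof:* Let $\mathcal A$ be the set of keys $\kappa_0$ occurring in available lists whose group keys are all live. This set is independent of Test 0. Put

$$\mathcal A_e=\{a:(e,u_e,a)\in\mathcal A\},\qquad Y=\frac1m\sum_e|\mathcal A_e|.$$

Summing over the points of $\mathcal S$, and using Property 1) and (9), gives

$$\mathbb EY\le(1+\delta)^{J+2}\Big(1+\frac1{\ln k}\Big)^r\frac{|\mathcal S|}{G|X|Z}\le(1+o(1))\ln k.$$

Let $\mathcal E$ be the event that $Y\le\ln^2k$ and the sets $\pi_{u_ev_0}(\mathcal A_e)$ are pairwise disjoint. The first condition fails with probability $o(1)$. When it holds, each $\mathcal A_e$ has at most $m\ln^2k$ entries.

Given $\mathcal A$, the set $\mathcal A_e$ depends only on $u_e$. Apply (2) with $j=1$ to each pair $e\ne e'$ and each pair of positions in the two sets. The probability that the first condition holds and the second fails is at most $m^4R^{-\gamma}\ln^4k=o(1)$. Thus $\Pr(\mathcal E)=1-o(1)$.

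Neither $Y$ nor $\mathcal E$ depends on $\theta_0$. On $\mathcal E$, the event $F=1$ forbids one value of $\theta_0$ at each of at most $mY$ distinct labels. By Jensen's inequality,

$$\mathbb EF\ge\Pr(\mathcal E)\,(1-1/m)^{m\mathbb EY/\Pr(\mathcal E)}\ge k^{-1-o(1)}.\qquad\blacksquare$$

*Lemma 4:* In the ideal model, every nontrivial character $\chi$ of $\mathbb Z_m^r$ satisfies

$$\big|\mathbb E\big[FF'\chi(\operatorname{cl}(\mathbf c)-\operatorname{cl}(\mathbf c'))\big]\big|=o(k^{-7}).$$

*Proof:* Choose a group on whose coordinate $\chi$ restricts to a nontrivial character $\chi_0$. Condition on $g,\ell,\ell'$, on all representatives, and on the tests and marks outside this group. There is then a fixed set $\mathcal Q$ of group keys such that $F=1$ exactly when no member of $\mathcal Q$ is live.

Only members whose vertices are $\mathbf u=(u_{j,c_j})_j$ can be live. Denote this subset by $\mathcal Q(\mathbf u)$. Define $\mathcal Q'(\mathbf u')$ in the same way for $F'$.

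Let $B=\lceil m^L\ln^3k\rceil\le R^{\gamma/4}$. If $|\mathcal Q(\mathbf u)|>B$, then some member is marked, and so $F=0$, except with probability $\exp(-\ln^2k)$. At a cost of $2\exp(-\ln^2k)$, we may therefore restrict to the event that both sets have size at most $B$.

For a test $j$ in the group, let $\mathcal B_j$ be the image under $\pi_{u_{j,c_j}v_j}$ of the labels that members of $\mathcal Q(\mathbf u)$ use in that test. Define $\mathcal B'_j$ similarly. Call the test *tied* if $c_j=c_j'$. If it is not tied, call it *colliding* if $\mathcal B_j\cap\mathcal B_j'\neq\emptyset$, and *free* otherwise. One of the three types occurs at least $L/3$ times.

Over the choice of $\mathbf c,\mathbf c'$, there are at least $L/3$ tied tests with probability at most $2^LR^{-L/3}$.

Next fix $L/3$ tests that are not tied, and condition on the vertices of the other tests. In the fixed tests, the two sides see independent neighbors of $v_j$, and each side has at most $B$ labels per test. A union bound over positions and (2) bound the probability that all these tests collide by $(B^2R^{-\gamma})^{L/3}$. So the contribution of outcomes with at least $L/3$ colliding tests is at most $2^LR^{-\gamma L/6}$.

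Finally, condition on all vertices and marks, and on $(\theta_j,\omega_j)$ for the tests that are not free. The pair $(F,F')$ depends on a free test only through

$$\big(\omega_j(c_j)-\theta_j(b)\big)_{b\in\mathcal B_j},\qquad\big(\omega_j(c'_j)-\theta_j(b)\big)_{b\in\mathcal B'_j}.$$

Since $\mathcal B_j$ and $\mathcal B_j'$ are disjoint, these values are independent and uniform, whatever $\omega_j$ is. Hence the maps $\omega_j$ of the free tests are jointly independent of $(F,F')$.

Because $\sum_c\chi_0(\omega_j(c))=0$, each free test contributes the factor

$$\mathbb E\,\chi_0(\omega_j(c_j)-\omega_j(c'_j))=-\frac1{R-1}.$$

Outcomes with at least $L/3$ free tests thus contribute at most $(R-1)^{-L/3}$. All the contributions are $O(R^{-60})=o(k^{-7})$. ■

*Lemma 5:* The conclusions of Lemmas 3 and 4 also hold in the real model.

*Proof:* We change the model one test at a time. Fix $j$, and condition on everything except $\mathbf z_j$ and the representatives of test $j$. In particular, all tests and marks are fixed, and so is the character factor. Each of $F$ and $FF'$ now has the form

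$$\prod_{\kappa\in\mathcal K_j}\mathbf 1\{h_j(\kappa)\in A_\kappa\}$$

for fixed sets $A_\kappa$. Averaging over the keys outside $E_j$ leaves

$$\Psi=\phi_0(\mathbf z_j)\prod_{\kappa\in E_j}\mathbf 1\{h_j(\kappa)\in A_\kappa\}, \tag{10}$$

where $\phi_0$ takes values in $[0,1]$ and is constant on atoms.

Suppose that $E_j$ is faithful. Apply (5) with $\mathcal H=\emptyset$ and $\phi=\phi_0\prod_\kappa f_\kappa\cdot\mathbf 1\{f_\kappa\ge\delta\ \forall\kappa\in E_j\}$. It shows that the real expectation of $\Psi$ is at least the ideal one minus $2\delta$.

By telescoping, $1-\Psi$ is a sum of $|E_j|+1$ expressions of the form (10). The two expectations therefore differ by at most $2(R^2+1)\delta$. Unfaithful patterns add at most $\delta$. The total change over all tests is $O(R^2\delta)=o(k^{-7})$. ■

*Lemma 6:* Uniformly over the sets $\mathcal S$ satisfying (9),

$$\Pr(\mathcal S\cap\mathcal F=\emptyset)\ge\exp(-(1+o(1))\Lambda).$$

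*Proof:* We work in the real model. Let $\mathcal O$ denote the outcome of the tests, the points $\mathbf z_j$, the representatives and the marks.

*Step 1: Every class retains many hyperplanes.* Let $\bar f_\xi(\mathcal O,g,\hat{\mathbf z})$ be the mean of $F_{g,\ell}$ when $\mathbf c$ is uniform in class $\xi$ and $\ell\sim\mu_{\mathbf c,\hat{\mathbf z}}$. Let $\bar f$ be the average of the $\bar f_\xi$. By Lemma 5, $\mathbb E\bar f\ge8\beta$ for some $\beta=k^{-1-o(1)}$ that does not depend on $\mathcal S$. Parseval's identity and Lemma 5 give

$$\mathbb E\sum_\xi(\bar f_\xi-\bar f)^2=k\sum_{\chi\ne1}\mathbb E\big[FF'\chi(\operatorname{cl}(\mathbf c)-\operatorname{cl}(\mathbf c'))\big]\le k^{-5}.$$

Now $\Pr(\bar f\ge3\beta)\ge5\beta$ and $k^{-5}/\beta^2=o(\beta)$. Hence $\Pr(\min_\xi\bar f_\xi\ge2\beta)\ge4\beta$. It follows that, with probability at least $2\beta$ over $(\mathcal O,g)$,

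$$\Pr_{\hat{\mathbf z}}\big(\min_\xi\bar f_\xi\ge2\beta\big)\ge2\beta. \tag{11}$$

*Step 2: Unintended incidences are rare.* Call a point of $\mathcal S$ *active* if $\mathbf z_j\in h_j$ for all $j$. Let $\mathcal H_g$ be the set of outer hyperplanes $h$ of active pure points in copy $g$. These need not belong to $X$. Let $\mathcal H'_g\subseteq\mathcal H_g$ consist of those that come from a point with some undesignated $h_j$. By the definition of $F_{g,\ell}$,

$$\ell\in X\cap(\mathcal H_g\setminus\mathcal H'_g)\quad\Longrightarrow\quad F_{g,\ell}=0. \tag{12}$$

By (4), a fixed $h_j$ is designated with probability at most $2/(m|U|N_j)$. It contains $\mathbf z_j$ without being designated with probability at most $2/M_j\le2\delta^5/(m|U|N_j)$. The tests are independent, so (9) gives

$$\mathbb E|\mathcal H_g|=O(|X|\ln k),\qquad\mathbb E|\mathcal H'_g|=O(\delta^5|X|\ln k).$$

Call $(\mathcal O,g)$ *good* if (11) holds, all $d$ outer patterns are faithful, $|\mathcal H_g|\le|X|/(2\delta)$, and $|\mathcal H'_g|\le\delta|X|$. The last three conditions fail with probability $O(\delta\ln k)=o(\beta)$. So $(\mathcal O,g)$ is good with probability at least $\beta$. By Jensen's inequality, all the pairs $(\mathcal O,g_i)$ are good with probability at least $\beta^d$.

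A mixed point can lie in $\mathcal F$ only if it is active and all its copies occur among the $g_i$. Call it *relevant* in that case. Since it involves at least two copies, the expected number of relevant points is $O(|X|\ln k/G)$. The $g_i$ fail to be distinct with probability at most $d^2/G$.

The number $G=2^R$ exceeds every fixed power of $k$. Consequently, with probability at least $\beta^d/2$, all $(\mathcal O,g_i)$ are good, the $g_i$ are distinct, and at most $\delta|X|$ mixed points are relevant. Fix such an outcome.

*Step 3: The outer points avoid all active hyperplanes.* For $i\in[d]$, let $\mathcal H^{(i)}$ consist of $\mathcal H_{g_i}$ and the hyperplanes attached to relevant mixed points in copy $g_i$. Then $|\mathcal H^{(i)}|\le|X|/\delta$. By uniqueness of the expansion (6), $\mathcal S$ misses $\mathcal F$ if, for each $i$, the point $\hat{\mathbf z}_i$ lies on no member of $\mathcal H^{(i)}$.

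For $\xi\in\Xi_i$, let $A_\xi$ be the hyperplanes of $X$ in class $\xi$ that lie outside $\mathcal H^{(i)}$. By (12), at most $2\delta|X|$ members of $X\cap\mathcal H^{(i)}$ have $F_{g_i,\ell}=1$. By Property 1), their $\mu_{\xi,\hat{\mathbf z}}$-mass, summed over the classes, has mean at most $4k\delta=o(\beta^2)$.

Together with (11), this shows that $\min_{\xi\in\Xi_i}\mu_{\xi,\hat{\mathbf z}}(A_\xi)\ge\beta$ on a union of atoms of measure at least $\beta$. Apply (5) with $\phi$ the indicator of this union and $\mathcal H=\mathcal H^{(i)}$. The point $\hat{\mathbf z}_i$ avoids $\mathcal H^{(i)}$ with probability at least $\beta^{|\Xi_i|}(\beta-\delta)$.

The $d$ outer points are conditionally independent. Therefore

$$\Pr(\mathcal S\cap\mathcal F=\emptyset)\ge\tfrac12\beta^{k+d}(\beta-\delta)^d=\exp(-(1+o(1))k\ln k).\qquad\blacksquare$$

### F. From Flats to an Input/Output Record

*Proof of Theorem 2:* Take the largest $d$ for which $n'\le\max(n_a,n_c)$. If $n_0$ is large enough, then $d\ge n/(5(\nu+1))$.

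*Sampling the flats.* Let $p_0=\exp(-(1+1/d)\Lambda)$, and draw $T_0=\lceil k^2\Lambda s_0/p_0\rceil$ independent realizations of $\mathcal F$.

By (3), there are $\exp(O(\Lambda))$ possible flats. The intersection of those containing a given point is the intersection of at most $n'$ of them, and it determines which flats contain the point. So there are at most $\exp(k^2/2)$ inequivalent points.

Suppose that $\Phi$ is unsatisfiable. By Lemma 6, the probability that some set of at most $\Lambda s_0$ points pierces all the sampled flats is at most

$$\exp(k^2\Lambda s_0/2-p_0T_0)=o(1).$$

*Replacing flats by samples.* Write each sampled flat as $\{\mathbf p:\mathbf a_i^T\mathbf p=b_i,\ i\in[n']\}$, with integer coefficients of $k^{O(1)}$ bits. For $x=1,\dots,n'\lfloor\Lambda s_0\rfloor+1$, form the regressor/output pair

$$\mathbf r=\sum_{i=1}^{n'}x^i\mathbf a_i,\qquad y=\sum_{i=1}^{n'}x^ib_i.$$

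A submodel $(\mathbf p,f)$ fits this pair exactly if and only if

$$f+\sum_{i=1}^{n'}x^i(\mathbf a_i^T\mathbf p-b_i)=0.$$

If $\mathbf p$ is in the flat, then $(\mathbf p,0)$ fits all its pairs. If not, the polynomial is nonzero and $(\mathbf p,f)$ fits at most $n'$ of them. Thus, if at most $\Lambda s_0$ submodels fit all the pairs, their vectors $\mathbf p$ pierce all the sampled flats.

*Allowing for noise.* Let $B_0\ge1$ bound the absolute values of all regressor entries. Suppose that a subset of the equations $\mathbf r^T\mathbf p+f=y$ is inconsistent. By Cramer's rule, some integer combination of at most $n'+2$ of them has zero left side and nonzero integer right side. The absolute values of its coefficients sum to at most $B_1=(n'+2)!\,B_0^{n'+1}$.

Multiply all outputs by the integer $\lfloor\epsilon B_1\rfloor+1$. A set of pairs can now be explained within $\epsilon$ by one submodel only if it can be fitted exactly.

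*Forming one trajectory.* Suppose first that $n_c\ge n'$. For each pair $(\mathbf r,y)$, hold the output at zero for $\max(n_a,n_c)$ steps, while the input loads $\mathbf r$, padded with zeros, into the regressor. Then output $y$. The zero submodel explains all intermediate samples.

Otherwise $n_a\ge n'$, and we keep the input at zero. For each pair, first hold the output at zero for $n_a$ steps. Load $\mathbf r$, padded with zeros, one binary digit at a time, using the three submodels $y(t)=2y(t-n_a)+f$ with $f\in\{-1,0,1\}$. Then output $y$.

In both cases at most four extra submodels are needed, and each pair takes $k^{O(1)}$ samples. By Lemma 2 and the preceding steps, with probability $1-o(1)$ the record satisfies

$$s^*\le s_0+4\ \text{ if $\Phi$ is satisfiable},\qquad s^*>\Lambda s_0\ \text{ otherwise}. \tag{13}$$

By (8), for an absolute constant $C_2$,

$$\ln T\le(1+1/d)\Lambda+2\ln s_0+O(\ln k)\le(1+C_2/n)\Lambda,\qquad n\ln(s_0+4)\le C_2\Lambda.$$

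Take $C=C_2+1$ and $c=1/(2C_2)$, and let $n_0>C$. In the satisfiable case, each of the two ratios in the theorem is at most $(1-1/n)\Lambda+O(1)$. Since $\Lambda,s_0\to\infty$, an algorithm with either ratio then returns at most $\Lambda s_0$ submodels. By (13), no such solution exists in the unsatisfiable case.

All the distributions used can be enumerated, and sampled with negligible error, in time $\exp(k^{O(1)})$. Since $k=O(\ln^{16}|\Phi|)$, this decides 3SAT in BPQP. ■

*Remark 2:* Stopping at the second step, and omitting $f$, gives the same bounds for piercing $T$ affine hyperplanes of $\mathbb R^n$ by the fewest points. The hypotheses are unchanged: $n$ is fixed and sufficiently large, and $\mathrm{NP}\not\subseteq\mathrm{BPQP}$.

## VI. Conclusions and Future Work

The two criteria of [3] have very different complexity, even at fixed order. Under $\ell_\infty$ noise, the number of switches can be minimized exactly. For the number of submodels, at sufficiently large fixed $n$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, the best polynomial time ratio is $(1-\Theta(1/n))\ln T$. The logarithmic loss of greedy extraction is thus intrinsic to the problem.

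Three restrictions deserve further study. The constant $n_0$ given by the proof is very large, so the result does not determine the ratio for low orders such as $n=2$. The reduction is randomized and quasi-polynomial, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. Finally, the hard records are adversarial. Better guarantees may be possible under conditions on excitation, dwell time or signal-to-noise ratio.

## Appendix
## Proof of the Realization Lemma

We use Pinsker's inequality and two other standard facts.

- *Bounded differences* [23]. If changing one of $N'$ independent variables changes a function $Y$ by at most $a$, then $\Pr(|Y-\mathbb EY|\ge t)\le2\exp(-2t^2/(N'a^2))$.
- *Marton's inequality* [24]. A distribution on $N'$ finite coordinates, with relative entropy $K$ with respect to a product distribution, can be coupled with it so that the expected number of differing coordinates is at most $\sqrt{N'K/2}$.

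### A. Construction and Property 1)

Put

$$\tau=\delta^5,\quad \lambda=\tau^5,\quad S_0=R^{\nu-3}=\tau^{-2},\quad Q=R!,\quad P=\frac{2|\mathcal K|S_0}{\tau},\quad W=\nu(|\mathcal K|+R).$$

For a sufficiently large absolute integer $C_3$, set

$$D=(QW)^{C_3}(P/\tau)^{C_3q_0},\qquad M=WD/\tau^2,\qquad M'=(1+\tau^2)M.$$

This gives (3).

Number the keys from $1$ to $|\mathcal K|$. Key $\kappa$ owns the $S_0$ slopes $(\operatorname{color}(\kappa),\kappa,\mathbf a)$, $\mathbf a\in[R]^{\nu-3}$. An *ambient* hyperplane has one of these slopes and one of the $M'$ integer intercepts in $(-WD,M]$. Each point of $\Omega$ lies on exactly one ambient hyperplane of each slope.

For each slope, split the intercepts into consecutive intervals of length $\tau^2D$. Split each interval into residue classes modulo $Q$, called *cells*. Split each cell into *buckets* of size $P$. Choose one hyperplane from each bucket, uniformly and independently. Let $X_\kappa$ be the chosen hyperplanes with slopes owned by $\kappa$. Thus $N=S_0M'/P$ and $|X|\le\tau M$.

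To sample from $\mu_{\kappa,\mathbf z}$, choose a uniform slope of $\kappa$, find the ambient hyperplane through $\mathbf z$ with that slope, and return a uniform member of $X$ from its cell. Any hyperplane contains at most a fraction $1/M$ of $\Omega$. Hence

$$\mathbb E_{\mathbf z}\mu_{\kappa,\mathbf z}(h)\le\frac P{S_0M}=\frac{1+\tau^2}N,$$

which proves Property 1).

Two points belong to the same atom if they determine the same cell for every slope. An atom is determined by $\mathbf z$ modulo $Q$ and by the position of $\mathbf z$ relative to at most $PW/\tau^3$ hyperplanes that separate the intervals. So there are at most $(2QPW/\tau^3)^\nu$ atoms.

For large $C_3$, all required divisibilities hold, $\lambda N$ is an integer, and there are at most $D^{1/4}$ atoms and at most $D^{1/4}$ cells. Also,

$$M\le D^{9/8},\qquad N\ge D^{3/4},\qquad\Gamma\doteq\Big(\frac P{\lambda\delta}\Big)^{q_0}\le D^{1/8}. \tag{14}$$

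There are fewer than $\exp(k^2)-1$ ambient hyperplanes, and at most $\exp(D^{1/8})$ patterns.

The empty pattern satisfies (4) and (5) trivially. For any other pattern, write $S=|\mathcal P_1|S_0$ and $N_*=|X_j|=SM'/P$. We refer to the ambient hyperplanes owned by $\mathcal P_j$ as *part* $j$.

### B. Concentration and Property 2)

Consider at most $M$ independent random hyperplanes, some possibly absent. Fix a hyperplane $h$. Let $\Psi(\mathbf z)\in[0,\Gamma]$ depend only on the random hyperplanes other than $h$ that contain $\mathbf z$.

Two distinct hyperplanes share at most a fraction $1/(DM)$ of $\Omega$. So changing one variable changes $Y=\mathbb E_{\mathbf z}[\mathbf 1\{\mathbf z\in h\}\Psi(\mathbf z)]$ by at most $2\Gamma/(DM)$. If $\Psi(\mathbf z)$ has mean at most one for every $\mathbf z$, then bounded differences and (14) give

$$\Pr\big(Y>3/(2M)\big)\le2\exp(-D^{1/2}). \tag{15}$$

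The set $h\cap\Omega$ is determined by at most $\nu$ of its points. We may therefore take a union bound in (15) over all ambient $h$, all sets $h\cap\Omega$ for the other $h$, and all patterns.

Give each tuple $(\mathbf z,\ell_1,\dots,\ell_q)$ the mass $\tilde\rho=|\Omega|^{-1}(P/S)^q$. The total mass has mean one, and changing one bucket changes it by at most $2\Gamma/M$. It therefore lies in $[1-\tau,1+\tau]$ except with probability $2\exp(-D^{1/2})$.

Apply (15) to

$$\Psi(\mathbf z)=\prod_j\frac PS\,\big|\{\ell\in X_j\setminus\{h\}:\mathbf z\in\ell\}\big|,$$

and to the same product with one factor omitted. This gives

$$\tilde\rho(\mathbf z\in h,\ h\text{ not designated})\le\frac3{2M},\qquad\tilde\rho(\ell_j=h)\le\frac PS\cdot\frac3{2M}.$$

Normalizing proves (4), with total failure probability at most $\exp(-D^{1/3})$.

### C. A Smoothing Estimate

Let $\varphi$ be a function on one part. Let $\mathsf T\varphi(\mathbf z)$ be its average over the $S$ hyperplanes of that part through $\mathbf z$. Let $\mathsf A\varphi$ be obtained by averaging $\varphi$ over each cell. We claim that

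$$\mathbb E_{\mathbf z}|\mathsf T\varphi-\mathsf T\mathsf A\varphi|\le3\tau\qquad\text{whenever }0\le\varphi\le1. \tag{16}$$

Put $\Delta=\varphi-\mathsf A\varphi$, extended by zero to other intercepts. Then $|\Delta|\le1$, and $\Delta$ sums to zero on each cell.

Expand $\mathbb E_{\mathbf z}(\mathsf T\Delta)^2$ as an average over pairs of slopes $\boldsymbol\alpha,\boldsymbol\alpha'$. With probability $1-\tau^2$ they differ in one of their last $\nu-3$ coordinates, and that difference divides $Q$. For such a pair the corresponding term is, up to an error $\tau^2$,

$$\frac1M\sum_{b\in(-WD,M]}\Delta(\boldsymbol\alpha,b)\ \mathbb E_{\mathbf x}\Delta\big(\boldsymbol\alpha',\,b+(\boldsymbol\alpha-\boldsymbol\alpha')^T\mathbf x\big).$$

Translating $(\boldsymbol\alpha-\boldsymbol\alpha')^T\mathbf x$ by a multiple of $Q$ smaller than $\tau^2D$ in absolute value amounts to translating one coordinate of $\mathbf x$ by less than $\tau^2D$. This changes its distribution by at most $2\tau^2$ in $\ell_1$.

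A cell of size $a$ has fewer than $2a$ distinct differences. So, on the ambient intercepts, this distribution is within $4\tau^2$ in $\ell_1$ of its cell average. The inner expectation is therefore at most $4\tau^2$ in absolute value. Altogether $\mathbb E_{\mathbf z}(\mathsf T\Delta)^2\le7\tau^2$, which proves (16).

### D. Property 3)

Fix a pattern. The *deficiency* of $X$ is the maximum, over $(A_j),\phi,\mathcal H$, of $\mathbb E_{\mathbf z}\phi$ minus the left side of (5), computed with $\tilde\rho$ in place of $\rho$. It is nonnegative, as $\phi=0$ is allowed.

We show that its expectation is $O(k\tau/\delta)=o(\delta^3)$. Markov's inequality and the bound on the total mass of $\tilde\rho$ then give Property 3).

Choose maximizing $(A_j),\phi,\mathcal H$ as functions of $X$. Round $\phi$ down to multiples of $\tau$, at a cost of at most $\tau$.

*Step 1: Conditioning makes a small sample nearly independent.* A *probe* of part $j$ draws a uniform member of $X_j$. It returns that member if it belongs to $A_j$, and a blank otherwise. A *round* consists of $\lambda N_*$ probes of each part. Given $X$, all probes are independent.

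Reveal $\phi$ and the number of members of each $A_j$ in each cell. Let $H_i$ be the sum over $j$ of the entropy of a fresh probe of part $j$, conditional on this information and on $i$ rounds. This sequence is nonincreasing and $H_0\le qk^2$. So there is an $i<k^2/\tau^2$ with $H_i-H_{i+1}\le q\tau^2$. Let $\mathcal I$ consist of the revealed information and the first $i$ rounds.

Given $\mathcal I$, the individual entropies of the probes in round $i+1$ sum to $\lambda N_*H_i$. Their joint entropy is at least $\lambda N_*H_{i+1}$. Indeed, each term of the chain rule is the entropy of a fresh probe conditional on only part of that round.

The expected relative entropy between this round and the product of its conditional marginals is therefore at most $\lambda N_*q\tau^2$. By Marton's inequality and Jensen's inequality, the round can be coupled with a *product round* so that the expected number of differing probes is at most $\lambda N_*q\tau$. Given $\mathcal I$, the probes of the product round are independent and have the same marginals as the true probes.

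*Step 2: The conditional marginals are nearly bounded.* By (14), the entropy of $\mathcal I$ is at most

$$2k^2D^{1/4}+(k^2/\tau^2)\,q\lambda N_*k^2\le\tau^2N_*.$$

The bucket choices are independent, so their mutual informations with $\mathcal I$ sum to at most $\tau^2N_*$. Each part has $N_*$ buckets. By Pinsker's inequality, the conditional distribution of a bucket choice is within total variation $\tau$ of uniform, on average over $\mathcal I$ and the buckets of the part.

On part $j$ define

$$\varphi^+_j(\ell)=P\Pr(\ell\in A_j\mid\mathcal I),\qquad\varphi_j=\min(\varphi_j^+,1).$$

Since $A_j\subseteq X$, the average of $\varphi^+_j-\varphi_j$ over the part has expectation at most $\tau$. The cell counts belong to $\mathcal I$, so $f_j=\mathsf T\mathsf A\varphi_j^+$. With (16), this yields

$$\mathbb E\,\mathbb E_{\mathbf z}|f_j-\mathsf T\varphi_j|\le5\tau. \tag{17}$$

*Step 3: Counting in the product round.* Given $\mathcal I$, a hyperplane $\ell$ of part $j$ appears in the product round with probability at least

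$$1-\exp(-\lambda\varphi_j(\ell)/P)\ge(1-\lambda)\lambda\varphi_j(\ell)/P.$$

Choose $\vartheta(\ell)\in[0,1]$, as a function of $\mathcal I$, so that its product with the appearance probability equals the right side. Give each tuple of ambient hyperplanes through $\mathbf z$, one from each part, the *weight*

$$\frac{\phi(\mathbf z)}{|\Omega|}\prod_j\frac{P\,\vartheta(\ell_j)}{\lambda S\max\{f_j(\mathbf z),\mathsf T\varphi_j(\mathbf z)\}}. \tag{18}$$

The weight is zero when $\phi(\mathbf z)=0$. A tuple *appears* in a round if all its hyperplanes do.

Fix $\mathbf z$ with $\phi(\mathbf z)>0$, and sum the $j$th factor in (18) over the distinct hyperplanes through $\mathbf z$ that appear in the product round. Given $\mathcal I$, these $q$ sums are independent and bounded by $P/(\lambda\delta)$. The mean of the $j$th lies between $1-\lambda-|f_j-\mathsf T\varphi_j|/\delta$ and $1$. By (17), the expected weight of the tuples appearing in the product round is at least

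$$\mathbb E\,\mathbb E_{\mathbf z}\phi-q\lambda-5q\tau/\delta. \tag{19}$$

Apply (15) to the product round, as in Part B. Except with probability $\exp(-D^{1/3})$, the following two bounds hold simultaneously for all hyperplanes $h$:

- the appearing tuples with $\mathbf z\in h$ and $h$ not designated weigh at most $2/M$;
- the appearing tuples in which $h$ is designated weigh at most $2P/(\lambda S\delta M)\le3/(\lambda N_*\delta)$.

The total weight never exceeds $\Gamma$, so the exceptional event has a negligible contribution.

*Step 4: Returning to the true round.* Delete the tuples whose point lies on an undesignated member of $\mathcal H$. This removes weight at most $2|\mathcal H|/M\le2\tau/\delta$. Delete also the tuples that use a probe at which the two rounds differ. This removes expected weight at most $3q\tau/\delta$.

Every surviving tuple appears in the true round and satisfies the event in (5). Given $X$ and $\mathcal I$, a fixed tuple satisfying that event appears in the true round with probability at most $\lambda^q$. By (18), its weight is at most $\lambda^{-q}\tilde\rho\,\phi(\mathbf z)/\prod_jf_j(\mathbf z)$.

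Hence the expected surviving weight is at most the expected left side of (5), computed with $\tilde\rho$. Comparing with (19) bounds the expected deficiency by $O(k\tau/\delta)$, as required. ■

## References

[1] S. Paoletti, A. Juloski, G. Ferrari-Trecate, and R. Vidal, "Identification of hybrid systems: A tutorial," *Eur. J. Control*, vol. 13, pp. 242–260, 2007.

[2] A. Bemporad, A. Garulli, S. Paoletti, and A. Vicino, "A bounded-error approach to piecewise affine system identification," *IEEE Trans. Autom. Control*, vol. 50, no. 10, pp. 1567–1580, 2005.

[3] N. Ozay, M. Sznaier, C. M. Lagoa, and O. I. Camps, "A sparsification approach to set membership identification of switched affine systems," *IEEE Trans. Autom. Control*, vol. 57, no. 3, pp. 634–648, 2012.

[4] E. Amaldi and M. Mattavelli, "The MIN PFS problem and piecewise linear model estimation," *Discrete Appl. Math.*, vol. 118, pp. 115–143, 2002.

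[5] F. Lauer, "On the complexity of switching linear regression," *Automatica*, vol. 74, pp. 80–83, 2016.

[6] D. S. Johnson, "Approximation algorithms for combinatorial problems," *J. Comput. Syst. Sci.*, vol. 9, pp. 256–278, 1974.

[7] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, no. 5, pp. 960–981, 1994.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM Symp. Theory of Computing*, 2014.

[10] N. Megiddo and A. Tamir, "On the complexity of locating linear facilities in the plane," *Oper. Res. Lett.*, vol. 1, no. 5, pp. 194–197, 1982.

[11] V. S. A. Kumar, S. Arya, and H. Ramesh, "Hardness of set cover with intersection 1," in *Proc. ICALP*, 2000.

[12] A. Dumitrescu and M. Jiang, "On the approximability of covering points by lines and related problems," arXiv:1312.2549.

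[13] "Ruling out constant-factor approximations for hitting lines and point guarding," preprint, arXiv:2612.45013.

[14] K. Elbassioni, R. Gajjala, and S. Ray, "Tight approximation thresholds for geometric stabbing," arXiv:2607.28062, 2026.

[15] I. Hoshen and W. Samotij, "Optimal lower bounds for epsilon-nets for lines in the plane," arXiv:2608.11457, 2026.

[16] J. Balogh and J. Solymosi, "On the number of points in general position in the plane," *Discrete Analysis*, 2018.

[17] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. of Math.*, vol. 184, pp. 367–454, 2016.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, pp. 385–403, 2008.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

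[20] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, pp. 463–479, 1995.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[22] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

[23] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.

[24] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986.
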